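# An Elementary Proof of the Optimal Sample Complexity of Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Avdiukhin, Elboim, Fischer and Yaroslavtsev proved that, for every fixed integer $p\ge1$, learning a $d$-dimensional $\ell_p$-representation of $n$ points takes $\tilde\Theta(\min(nd,n^2))$ labeled triplets. Their upper bound rests on Warren's theorem from real algebraic geometry. We prove their theorem in full with elementary linear algebra. Warren's theorem is replaced by a short lemma, proved here from the Cauchy–Schwarz inequality and the fact that unit vectors have determinant at most $1$. For odd $p$, one count replaces two separate arguments and gives the stronger bound $O(\min(nd\log(2d),n^2))$. We also show that this bound is tight, which answers a question of Alon et al.

## 1 Introduction

In contrastive learning, a representation of a dataset is inferred from comparisons of the form "$x$ is closer to $y$ than to $z$". Alon et al. (2024) determined how many random comparisons are needed when the representation lies in a $d$-dimensional $\ell_p$-space. Their bounds match for even $p$ and differ by a logarithm for odd $p$.

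The hard part of their theorem is the upper bound. Each comparison is the sign of a piecewise polynomial function of the $nd$ coordinates, and one must show that these signs cannot vary independently. Alon et al. invoke Warren's (1968) bound on the number of connected components cut out by real hypersurfaces, whose proof uses topological arguments and Bézout's theorem. The learning problem, however, involves only signs, and it needs their number only up to a fixed power. This suggests a question:

> *Can the sample complexity of contrastive learning be determined without algebraic geometry?*

### 1.1 Our Results

Let $V$ be a set of $n$ points. An embedding $f\colon V\to\mathbb R^d$ defines the distance $\rho_p(x,y)=\|f(x)-f(y)\|_p$. It labels a triplet $(x,y,z)$ as $(x,y^+,z^-)$ if $\rho_p(x,y)<\rho_p(x,z)$, and as $(x,z^+,y^-)$ if the reverse inequality holds. The point $x$ is the *anchor*. A learner sees random labeled triplets and must predict the labels of new ones.

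**Theoretical results.** We answer the question affirmatively. In this overview, $p$ and the accuracy and confidence parameters are constants.

| Setting | Alon et al. (2024) | This paper |
|---|---|---|
| Lower bound, real $p>0$ | $\Omega(\min(nd,n^2))$ | Same, Thm. 3.1 |
| Upper bound, even $p$ | $O(\min(nd,n^2))$ | Same, Thm. 3.2 |
| Upper bound, odd $p$ | $O(\min(nd\log n,n^2))$ | $O(\min(nd\log(2d),n^2))$, Thm. 3.2 |
| Upper bound, constant $d$ | $O(n)$ | Same, Thm. 3.2 |
| Lower bound, odd $p$ | $\Omega(\min(nd,n^2))$ | $\Omega(\min(nd\log(2d),n^2))$, Thm. 4.1 |

*Table 1: Sample complexity for $\ell_p$-distances.*

**Theorem 1.1** (Main theorem, informal; full statements: Theorems 3.1 and 3.2). *For integer $p\ge1$, learning an $\ell_p$-distance requires $\Omega(\min(nd,n^2))$ samples. For even $p$, $O(\min(nd,n^2))$ samples suffice. For odd $p$, $O(\min(nd\log(2d),n^2))$ samples suffice.*

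The next result is not needed for the main theorem. It shows that the elementary proof loses only constant factors.

**Theorem 1.2** (Odd $p$, informal; full statement: Theorem 4.1). *For odd $p$, the upper bound of Theorem 1.1 is tight.*

**Outline of the techniques.** Suppose that polynomials $g_1,\dots,g_m$ of degree $p$ in $N$ variables take all $2^m$ combinations of signs. The product of any subset of them has degree at most $pm$, so all these products lie in a space of dimension $r=\binom{pm+N}{N}$. The sign of a product is a parity of the individual signs. Hence inner products in $\mathbb R^r$ reproduce the signs of the $2^m\times2^m$ Hadamard matrix.

This is impossible once $2^m\ge4r^2$. Orthogonality yields a direction nearly perpendicular to most of the vectors involved. Stretching that direction doubles a product of normalized determinants, and the step can be repeated forever, although the product is at most $1$. Thus $2^m<4r^2$, which gives $m=O(N)$.

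### 1.2 Other Previous Work

Warren's theorem and the related Milnor–Thom bound are the standard tools for counting sign patterns (Alon, Frankl and Rödl, 1985; Goldberg and Jerrum, 1995). We know of no earlier proof of the main theorem that avoids such tools, even for $p=2$. Arvanitakis et al. (2026) settle the version with a margin by random projection. Their upper bound diverges as the margin tends to zero, so it does not cover our setting.

Our proof combines three known ideas.

- Rónyai, Babai and Ganapathy (2001) used the span of the subset products to count *zero* patterns of polynomials. Their argument does not distinguish positive from negative values.
- Forster (2002) proved that representing the signs of a $K\times K$ Hadamard matrix requires dimension at least $\sqrt K$. The proof of Lemma 3.3 reproves this up to a factor of two and uses his averaging step. It does not need his theorem on radial isotropic position.
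- Rank-one stretching with a volume or determinant potential comes from rescaling algorithms for linear programming (Betke, 2004; Dunagan and Vempala, 2008; Dadush, Végh and Zambelli, 2020). For iterative rescaling in Forster's setting, see also Diakonikolas, Tzamos and Kane (2022).

To our knowledge, combining these ideas to bound the number of sign patterns is new. The resulting count is roughly the square of Warren's, which costs a constant factor in the VC dimension.

For odd $p$ we count the polynomial pieces first and then the signs on each piece, as do Alon et al. and, for neural networks, Bartlett, Maiorov and Meir (1998). Theorem 4.1 uses Dudley's (1978) random separation argument. A related logarithmic gain for unions of equality matrices appears in Pudlák and Rödl (1994).

## 2 Preliminaries

Throughout, $n\ge4$, $d\ge1$, and a triplet consists of three distinct points. Implied constants may depend on $p$.

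Following Alon et al., hypotheses are embeddings whose pairwise distances are all different. This does not affect which sets of strict comparisons can be satisfied. A tie between two pairs is broken by slightly moving a point that belongs to only one of them, and small moves preserve strict inequalities.

**Definition 2.1** (Contrastive learning). A learner receives independent labeled triplets from an unknown distribution $\mathcal D$ and outputs a hypothesis from a class $\mathcal H$. Let $\epsilon^*$ be the least error rate on $\mathcal D$ of a member of $\mathcal H$. The *agnostic* sample complexity $S^a(\epsilon,\delta)$ is the least number of samples with which some learner, for every $\mathcal D$, achieves error at most $\epsilon^*+\epsilon$ with probability at least $1-\delta$. The *realizable* sample complexity $S(\epsilon,\delta)$ is defined in the same way, restricted to distributions with $\epsilon^*=0$.

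**Definition 2.2** (VC dimension). A set of $m$ inputs is *shattered* by $\mathcal H$ if $\mathcal H$ produces all $2^m$ labelings of it. The VC dimension is the largest size of a shattered set. We write $D_p(n,d)$ for the VC dimension of $d$-dimensional $\ell_p$-distances on triplets from $V$.

Like Alon et al., we pass from VC dimension to sample complexity by the fundamental theorem of PAC learning. They abbreviate its logarithmic terms as $\operatorname{polylog}(1/\epsilon,1/\delta)$.

**Fact 2.3** (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). *For a finite binary class of VC dimension $D\ge2$ and $\epsilon,\delta\in(0,1/2)$,*
$$
S=O\!\left(\frac{D\log\frac1\epsilon+\log\frac1\delta}{\epsilon}\right),\qquad
S=\Omega\!\left(\frac{D+\log\frac1\delta}{\epsilon}\right),\qquad
S^a=\Theta\!\left(\frac{D+\log\frac1\delta}{\epsilon^2}\right).
$$
*As usual, the lower bounds are for $\epsilon,\delta$ below an absolute constant.*

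We first record a baseline that holds in every dimension.

**Observation 2.4** (Arbitrary distance). *Every class of symmetric distance functions on $V$ has VC dimension at most $\binom n2$.*

*Proof.* The label of $(x_i,y_i,z_i)$ is the sign of $L_i=\rho(x_i,z_i)-\rho(x_i,y_i)$, a linear form in the $\binom n2$ distances. More than $\binom n2$ such forms satisfy a nontrivial relation $\sum_ic_iL_i=0$. Then no distance function gives $L_i$ the sign of $c_i$ for all $i$ with $c_i\neq0$. ∎

## 3 Contrastive Learning in $\ell_p$-Norm

We begin with the lower bound. Its proof, a small variation on the construction of Alon et al., is in Appendix A.

**Theorem 3.1** (Lower bound). *Let $p>0$ be real and $L=\min(nd,n^2)$. Then $D_p(n,d)=\Omega(L)$. Consequently,*
$$
S(\epsilon,\delta)=\Omega\!\left(\frac{L+\log\frac1\delta}{\epsilon}\right),\qquad
S^a(\epsilon,\delta)=\Omega\!\left(\frac{L+\log\frac1\delta}{\epsilon^2}\right).
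$$

**Theorem 3.2** (Upper bound). *Let $p\ge1$ be an integer, and let*
$$
U=\begin{cases}\min(nd,n^2)&\text{for even }p,\\ \min(nd\log(2d),n^2)&\text{for odd }p.\end{cases}
$$
*Then $D_p(n,d)=O(U)$. Consequently,*
$$
S(\epsilon,\delta)=O\!\left(\frac{U\log\frac1\epsilon+\log\frac1\delta}{\epsilon}\right),\qquad
S^a(\epsilon,\delta)=O\!\left(\frac{U+\log\frac1\delta}{\epsilon^2}\right).
$$
*In particular, $U=O(\min(nd\log n,n^2))$ for odd $p$, and $U=O(n)$ for constant $d$.*

The proof rests on one lemma. A *sign pattern* of functions $g_1,\dots,g_m\colon W\to\mathbb R$ is a vector $s\in\{-1,1\}^m$ for which some $w_s\in W$ satisfies $s_ig_i(w_s)>0$ for all $i$. For $T\subseteq[m]$, write $g_T=\prod_{i\in T}g_i$ and $s_T=\prod_{i\in T}s_i$. Norms without a subscript are Euclidean.

**Lemma 3.3.** *If all the products $g_T$ lie in the span of $r\ge1$ functions, then $g_1,\dots,g_m$ have fewer than $4r^2$ sign patterns.*

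*Proof.* Suppose that $\Sigma$ is a set of exactly $4r^2$ sign patterns. Collect the spanning functions into $\phi\colon W\to\mathbb R^r$, write $g_T=\langle a_T,\phi\rangle$ with $a_T\in\mathbb R^r$, and put $u_s=\phi(w_s)$. Then
$$
s_T\,\langle a_T,u_s\rangle>0\qquad\text{for all }s\in\Sigma,\ T\subseteq[m].\tag{1}
$$
We show that no vectors $a_T,u_s\in\mathbb R^r$ can satisfy (1).

Split $\Sigma$ into $4r$ blocks of size $r$. For any solution of (1), define
$$
\Phi=\frac{\prod_{\text{blocks }B}\left|\det(u_s)_{s\in B}\right|}{\prod_{s\in\Sigma}\|u_s\|}.
$$
The volume of a parallelepiped is at most the product of its edge lengths, so $\Phi\le1$. The inequalities (1) are strict and invertible matrices are dense, so a small perturbation of the $u_s$ gives a solution with $\Phi>0$. To reach a contradiction, it suffices to turn any solution into another whose $\Phi$ is at least twice as large.

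Scale each $u_s$ to unit length, which affects neither (1) nor $\Phi$. For a uniformly random $T$ and $s\ne s'$, we have $\mathbb E[s_Ts'_T]=\prod_i\frac{1+s_is'_i}{2}=0$. Therefore
$$
\mathbb E\,\Big\|\sum_{s\in\Sigma}s_Tu_s\Big\|^2=|\Sigma|=4r^2.
$$
Fix a set $T$ with $\|\sum_ss_Tu_s\|\le2r$, and let $a=a_T/\|a_T\|$. By (1) and Cauchy–Schwarz,
$$
\sum_{s\in\Sigma}|\langle a,u_s\rangle|=\Big\langle a,\sum_{s\in\Sigma}s_Tu_s\Big\rangle\le2r.
$$

The matrix $A=I+aa^\top$ is symmetric and has determinant $2$. Replace every $u_s$ by $Au_s$ and every $a_{T'}$ by $A^{-1}a_{T'}$. The inner products in (1) do not change. The numerator of $\Phi$ is multiplied by $2^{4r}$. The denominator, which was $1$, becomes
$$
\prod_s\|Au_s\|\le\prod_s\big(1+|\langle a,u_s\rangle|\big)\le e^{2r}.
$$
So $\Phi$ is multiplied by at least $(16/e^2)^r>2$. ∎

*Proof of Theorem 3.2.* Take any $m$ polynomials of degree at most $p$ in $N$ variables. Their subset products lie in the span of the $\binom{pm+N}{N}$ monomials of degree at most $pm$. By Lemma 3.3, their number of sign patterns is at most
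$$
4\binom{pm+N}{N}^2\le\Big(2e\Big(1+\frac{pm}{N}\Big)\Big)^{2N}.\tag{2}
$$

Now let $\{(x_i,y_i,z_i)\}_{i=1}^m$ be shattered. Put $N=nd$ and $t=m/N$. We bound $t$, and may assume $t\ge1$. Regard an embedding $f$ as a point of $\mathbb R^N$ with coordinates $f_j(v)$. Since the triplets are shattered, the functions
$$
g_i(f)=\sum_{j=1}^d\Big(|f_j(x_i)-f_j(z_i)|^p-|f_j(x_i)-f_j(y_i)|^p\Big),\qquad i\in[m],
$$
have all $2^m=2^{tN}$ sign patterns.

**Upper bound for even $p$.** The $g_i$ are polynomials of degree $p$. Applying (2) and taking $N$-th roots gives
$$
2^t\le\big(2e(1+pt)\big)^2.
$$
Hence $t=O(1)$ and $m=O(nd)$.

**Upper bound for odd $p$.** For each $j\in[d]$, consider the $2m$ linear forms $f_j(x_i)-f_j(y_i)$ and $f_j(x_i)-f_j(z_i)$. By a small perturbation, every sign pattern of the $g_i$ is attained at an embedding where none of these forms vanishes, for any $j$.

The forms for a single $j$ involve only $n$ variables, so by (2) they have at most $(2e(1+2dt))^{2n}$ sign patterns. Over all $j$, there are at most $(2e(1+2dt))^{2N}$ choices of signs. Each choice resolves every absolute value, so on the corresponding set of embeddings the $g_i$ agree with fixed polynomials of degree at most $p$. Applying (2) for each choice, summing, and taking $N$-th roots gives
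$$
2^t\le\big(2e(1+2dt)\big)^2\big(2e(1+pt)\big)^2\le(187\,pd)^2\,t^4.
$$
Since $t^4=O(2^{t/2})$, we get $t=O(\log(2d))$ and $m=O(nd\log(2d))$.

In both cases Observation 2.4 also gives $m\le n^2$. Thus $D_p(n,d)=O(U)$, and Fact 2.3 gives the sample bounds. ∎

## 4 Extensions

**Optimality for odd $p$.** Alon et al. asked whether their bounds could be made tight for odd $p$. The factor $\log(2d)$ in Theorem 3.2 turns out to be necessary, as we prove in Appendix B.

**Theorem 4.1.** *For every fixed odd $p\ge1$,*
$$
D_p(n,d)=\Theta\big(\min(nd\log(2d),n^2)\big).
$$

**Quadruplets.** The upper bound proof uses only that each query compares two distances. It therefore applies unchanged to queries comparing $\rho_p(x,y)$ with $\rho_p(z,w)$. The lower bounds carry over because triplets are special cases of such queries.

## 5 Conclusion

The sample complexity of contrastive learning under $\ell_p$-distances follows from counting monomials and one rescaling argument. The resulting VC bounds are tight up to constants for every fixed integer $p$. Our upper bound proof does not cover non-integer $p$. Lemma 3.3 holds for arbitrary functions, but in that case the products no longer lie piecewise in a space of low-degree polynomials.

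## Appendix A: Missing Lower Bound of Section 3

*Proof of Theorem 3.1.* Let $k=\min(d,\lfloor(n-1)/2\rfloor)$. Choose distinct points $o,b_1,\dots,b_k$, and set $f(o)=0$ and $f(b_j)=e_j$. Use the remaining $n-k-1\ge(n-1)/2$ points as anchors. If an anchor $x$ is mapped into $\{0,1\}^d$, then
$$
\|f(x)-f(o)\|_p^p-\|f(x)-f(b_j)\|_p^p=2f_j(x)-1.
$$
So the label of each triplet $(x,b_j,o)$ is set by its own bit $f_j(x)$. These $k(n-k-1)=\Omega(\min(nd,n^2))$ triplets are therefore shattered. There are at least two of them, so Fact 2.3 gives the sample bounds. ∎

## Appendix B: Optimality for Odd $p$

*Proof of Theorem 4.1.* The upper bound is Theorem 3.2. For the lower bound, let $k=\lfloor(d-1)/2^p\rfloor$. If $k<16$, then $d=O(1)$ and Theorem 3.1 suffices, so assume $k\ge16$. Say that two words $\alpha,\beta\in[k]^k$ *meet* if $\alpha_j=\beta_j$ for some $j$.

**A shattered set of words.** We first find a set $B$ of $\Omega(k\log k)$ words such that every subset of $B$ equals $\{\beta\in B:\beta\text{ meets }\alpha\}$ for some word $\alpha$.

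A Hamming ball of radius $k/2$ contains at most $2^kk^{k/2}$ words. Greedy selection therefore gives a code of $M\ge k^{k/2}/2^k\ge k^{k/4}$ words, any two of which differ in more than $k/2$ positions.

Fix distinct codewords $\alpha,\alpha'$. A uniformly random word $\beta$ fails to meet $\alpha'$ with probability $(1-1/k)^k\ge1/4$. Conditioned on this, its letters are independent and each is uniform on $k-1$ values. It then meets $\alpha$ with probability at least $1-(1-1/k)^{k/2}>1/3$. So $\beta$ distinguishes $\alpha$ from $\alpha'$ with probability at least $1/12$.

Let $q=\lceil24\ln M\rceil\le25\ln M$. Since $\binom M2e^{-q/12}<1$, some words $\beta^1,\dots,\beta^q$ distinguish all pairs of codewords. The sets $\{i:\beta^i\text{ meets }\alpha\}$ thus form a family of at least $M\ge e^{q/25}$ subsets of $[q]$.

The Sauer–Shelah lemma states that a family of subsets of $[q]$ with VC dimension $h\ge1$ has at most $\sum_{i\le h}\binom qi\le(eq/h)^h$ members (Shalev-Shwartz and Ben-David, 2014, Lemma 6.10). For our family this gives $(h/q)\ln(eq/h)\ge1/25$, so $h=\Omega(q)=\Omega(k\log k)$. A shattered set of $h$ indices gives $B$.

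**Testing equality with distances.** Let
$$
\psi(\tau)=\sum_{l=0}^{p+1}(-1)^l\binom{p+1}{l}\,|\tau+1-l|^p.
$$
The $(p+1)$-st finite difference of a polynomial of degree $p$ is zero. Hence $\psi(\tau)=0$ when $\tau\le-1$ or $\tau\ge p$, since all the absolute values then resolve with the same sign. At $\tau=0$, we have $|1-l|^p=(l-1)^p$ for $l\ge1$, while for $l=0$ the left side exceeds the right by $2$ because $p$ is odd. So $\psi(0)=2$.

The positive coefficients of $\psi$ sum to $2^p$ and the negative ones to $-2^p$. Listing terms with multiplicity, we can write
$$
\psi(\tau)=\sum_{l=1}^{2^p}\big(|\tau-\lambda_l|^p-|\tau-\mu_l|^p\big)
$$
for some integers $\lambda_l,\mu_l$. Define vectors with one coordinate for each $(j,l)\in[k]\times[2^p]$ and one extra coordinate:
$$
X_\alpha=\big((p\alpha_j)_{j,l},\,0\big),\qquad
Y_\beta=\big((p\beta_j+\mu_l)_{j,l},\,1\big),\qquad
Z_\beta=\big((p\beta_j+\lambda_l)_{j,l},\,0\big).
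$$
Since $2^pk+1\le d$, we may pad them with zeros to lie in $\mathbb R^d$. Then
$$
\|X_\alpha-Z_\beta\|_p^p-\|X_\alpha-Y_\beta\|_p^p=\sum_{j=1}^k\psi\big(p(\alpha_j-\beta_j)\big)-1=2\,\big|\{j:\alpha_j=\beta_j\}\big|-1.
$$
This is positive if $\alpha$ meets $\beta$ and negative otherwise.

**The triplets.** Keep $h'=\min(|B|,\lfloor n/4\rfloor)$ words of $B$. For each kept word $\beta$, reserve two points $y_\beta,z_\beta\in V$ and map them to $Y_\beta,Z_\beta$. At least $n/2$ points remain as anchors. Mapping an anchor $x$ to a suitable $X_\alpha$ produces any desired labeling of its $h'$ triplets $(x,y_\beta,z_\beta)$, independently of the other anchors. Hence
$$
D_p(n,d)\ge nh'/2=\Omega\big(\min(nd\log(2d),n^2)\big).\qquad∎
$$
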